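# A SHORT PROOF OF THE 32/27 BOUND FOR OPTIMAL CONDITIONING IN THE CONVEX CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the Broyden family of rank two updates to a symmetric positive definite matrix $H$ of order $n>2$, with $\langle s,y\rangle>0$. Schnabel showed that the best conditioned update in the convex class has a condition number, relative to $H$, less than $32/27$ times that of Davidon's optimally conditioned update. He also determined when it is the DFP or the BFGS update. We give a short, self-contained proof of this theorem, with no explicit eigenvalue formulas and no differentiation. The bound comes from one rank one perturbation estimate for a $2\times2$ matrix, and the constant appears as the maximum of $t(2-t)^2$ on $[0,1]$.

## 1. Introduction

Let $H$ be a symmetric positive definite (s.p.d.) matrix of order $n>2$, let $s,y\in\mathbb R^n$, and write

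$$a=\langle y,Hy\rangle,\qquad b=\langle y,s\rangle,\qquad c=\langle s,H^{-1}s\rangle .$$

We assume throughout that $b>0$. The family of quasi-Newton updates of Broyden (1970) is

$$\bar H(\phi)=H+\frac{ss^T}{b}-\frac{Hyy^TH}{a}+\phi\,a\Big[\frac sb-\frac{Hy}a\Big]\Big[\frac sb-\frac{Hy}a\Big]^T,\qquad \phi\in\mathbb R. \tag{1.1}$$

The DFP update has $\phi=0$, the BFGS update has $\phi=1$, and the updates with $0\le\phi\le1$ form the *convex class*.

The *condition number* $K$ of a positive definite (p.d.) update is the ratio of the largest to the smallest eigenvalue of $H^{-1/2}\bar H(\phi)H^{-1/2}$. Davidon (1975) proposed using the p.d. member of (1.1) that minimizes $K$. This is the *optimally conditioned* (OC) update. We write OCX for the update that minimizes $K$ within the convex class. Schnabel (1976, Theorem 3.5; journal version 1978) proved that

$$K(\mathrm{OCX})<\tfrac{32}{27}\,K(\mathrm{OC}),$$

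and that OCX is the DFP or the BFGS whenever the OC update lies outside the convex class.

The argument in Schnabel's report is the only proof of this bound that we know. It solves for the eigenvalues in radicals and differentiates them to recover Davidon's two formulas for the OC update. For each formula it then maximizes a quotient of algebraic functions of two variables. The purpose of this paper is to remove these calculations. We compare an endpoint of the convex class with an *arbitrary* p.d. update, so that the OC update never has to be computed.

Much of the setting is classical. The reduction to two eigenvalues and the minimizer of their ratio are due to Davidon (1975), and our three cases are Schnabel's. The duality between the DFP and BFGS, and the effect of a change in $\phi$ as a rank one perturbation, go back to Fletcher (1970). Dennis and Wolkowicz (1993) and Wolkowicz (1994) study updates through traces, determinants and largest eigenvalues. We prove all that we use from these sources. Our contribution is the comparison in Lemma 3.3, which replaces both of Schnabel's maximizations.

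Section 2 describes the family by a $2\times2$ matrix. Section 3 treats the three cases and concludes with the theorem. Section 4 summarizes the argument and shows why its constant is exact.

## 2. The Eigenvalues of the Updates

Until Theorem 3.4 we assume that $s$ and $Hy$ are linearly independent. Define

$$p=\frac ba,\qquad r=\frac cb,\qquad \sigma=1+\phi\Big(\frac rp-1\Big).$$

**Lemma 2.1** *We have $0<p<r$. The matrix $H^{-1/2}\bar H(\phi)H^{-1/2}$ is orthogonally similar to $\operatorname{diag}(B(\sigma),I_{n-2})$, where*

$$B(\sigma)=\begin{pmatrix}p&q\\ q&r-p+\sigma\end{pmatrix},\qquad q=\sqrt{p(r-p)}>0. \tag{2.1}$$

**Proof** Put $u=H^{1/2}y$, $v=H^{-1/2}s$ and $z=v/b-u/a$. Then $\|u\|^2=a$, $\langle u,v\rangle=b$ and $\|v\|^2=c$, so

$$\langle z,u\rangle=0,\qquad a\|z\|^2=\frac{ac}{b^2}-1=\frac rp-1 .$$

Independence gives $z\ne0$, and hence $r>p$. Extend $e_1=u/\|u\|$ and $e_2=z/\|z\|$ to an orthonormal basis. By (1.1),

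$$H^{-1/2}\bar H(\phi)H^{-1/2}=I-e_1e_1^T+\frac{vv^T}b+(\sigma-1)e_2e_2^T. \tag{2.2}$$

From $v=(b/a)u+bz$ we get $v/\sqrt b=\sqrt p\,e_1+\sqrt{r-p}\,e_2$. Substituting this in (2.2) gives (2.1). ∎

We use $\sigma$ as the parameter from now on. The DFP is $\sigma=1$, the BFGS is $\sigma=r/p$, and the convex class is the interval $[1,r/p]$. Taking the trace and determinant of (2.1), we see that the eigenvalues $\lambda_-(\sigma)\le\lambda_+(\sigma)$ of $B(\sigma)$ satisfy

$$\lambda_++\lambda_-=r+\sigma,\qquad \lambda_+\lambda_-=p\sigma. \tag{2.3}$$

Thus the update is p.d. exactly when $\sigma>0$. Since $n>2$, its condition number is then

$$K(\sigma)=\frac{\max\{\lambda_+(\sigma),1\}}{\min\{\lambda_-(\sigma),1\}} .$$

Let $R(\sigma)=\lambda_+(\sigma)/\lambda_-(\sigma)$. Then $K\ge R$, with equality when $\lambda_-\le1\le\lambda_+$. All these functions are continuous in $\sigma>0$. They depend only on $(p,r)$, and (2.1) defines them for any numbers $0<p<r$.

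**Lemma 2.2** *Let $0<p<r$.*

*i) For every $\sigma>0$, the numbers $p$, $r$ and $\sigma$ lie strictly between $\lambda_-(\sigma)$ and $\lambda_+(\sigma)$.*

*ii) $R$ is strictly decreasing on $(0,r]$ and strictly increasing on $[r,\infty)$. The function $K$ attains a minimum on $(0,\infty)$.*

**Proof** At $p$, $r$ and $\sigma$, the characteristic polynomial $\lambda^2-(r+\sigma)\lambda+p\sigma$ takes the negative values $p(p-r)$, $\sigma(p-r)$ and $\sigma(p-r)$. This proves i).

By (2.3),

$$R+\frac1R+2=\frac{(r+\sigma)^2}{p\sigma}=\frac1p\Big(\sigma+\frac{r^2}\sigma+2r\Big).$$

The left side increases strictly with $R\ge1$, and the right side has the monotonicity stated in ii). It follows also that $R\to\infty$ as $\sigma\to0$ or $\sigma\to\infty$. So the continuous function $K\ge R$ has a minimum. ∎

The duality between the DFP and BFGS takes the following form, with subscripts showing the dependence on $(p,r)$.

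**Lemma 2.3** *For $0<p<r$ and $\sigma>0$, put $p'=1/r$, $r'=1/p$ and $\sigma'=r/(p\sigma)$. Then $K_{p,r}(\sigma)=K_{p',r'}(\sigma')$. The map $\sigma\mapsto\sigma'$ carries $[1,r/p]$ onto $[1,r'/p']$ and exchanges the endpoints.*

**Proof** By (2.3), the numbers $1/\lambda_\pm$ have sum $(r+\sigma)/(p\sigma)=r'+\sigma'$ and product $1/(p\sigma)=p'\sigma'$. They are therefore the eigenvalues belonging to $(p',r',\sigma')$. Taking reciprocals of $\lambda_-,1,\lambda_+$ does not change the ratio of the largest to the smallest. The last assertion holds because $r'/p'=r/p$. ∎

Since $p<r$, exactly one of the following cases occurs.

- **Case 1:** $p\le1\le r$, that is, $b\le a$ and $b\le c$.
- **Case 2:** $p<r<1$, that is, $a>b>c$.
- **Case 3:** $1<p<r$, that is, $a<b<c$.

## 3. The Cost of Restricting to the Convex Class

### 3.1 The optimum in Case 1

**Lemma 3.1** *In Case 1, the only minimizer of $K$ on $(0,\infty)$ is $\sigma=r$, and it lies in $[1,r/p]$.*

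**Proof** Lemma 2.2 i) gives $\lambda_-<p\le1\le r<\lambda_+$ for every $\sigma>0$. Hence $K=R$, whose only minimizer is $r$. Also $1\le r\le r/p$. ∎

### 3.2 The comparison in Cases 2 and 3

By Lemma 2.3 it will suffice to study Case 2. There Lemma 2.2 i) gives

$$\lambda_-(\sigma)<p<1\qquad\text{for all }\sigma>0. \tag{3.1}$$

**Lemma 3.2** *In Case 2 there is a $\sigma_0\in(r,1)$ such that $K=R$ on $[\sigma_0,\infty)$, and $K$ is strictly increasing on this interval. Hence $\sigma=1$ is the only minimizer of $K$ on $[1,r/p]$, and no minimizer of $K$ on $(0,\infty)$ lies in $[1,r/p]$.*

**Proof** For $\sigma\ge1$ we have $\lambda_+(\sigma)>\sigma\ge1$. By continuity, $\lambda_+>1$ on $[\sigma_0,\infty)$ for some $\sigma_0\in(r,1)$. With (3.1) this gives $K=R$ there, and Lemma 2.2 ii) applies. ∎

The next lemma contains the main estimate.

**Lemma 3.3** *In Case 2, $K(1)<\frac{32}{27}K(\sigma)$ for every $\sigma>0$.*

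**Proof** By Lemma 3.2 we may assume $\sigma<1$. Let $w=(w_1,w_2)^T$ be a unit eigenvector of $B(1)$ for $\lambda_+(1)$. Since $q\neq0$, the vector $(0,1)^T$ is not an eigenvector, so $w_2^2<1$. Therefore

$$\lambda_+(1)=w^TB(\sigma)w+(1-\sigma)w_2^2<\lambda_+(\sigma)+1-\sigma. \tag{3.2}$$

Define

$$L=\max\{\lambda_+(\sigma),1\},\qquad m=\min\{\lambda_+(\sigma),1\},\qquad t=\sigma/m .$$

Then $0<t<1$, because $\sigma<1$ and $\sigma<\lambda_+(\sigma)$. Since $\lambda_+(\sigma)+1=L+m$, inequality (3.2) gives

$$\lambda_+(1)<L+m(1-t)\le L(2-t).$$

Since $\lambda_+(\sigma)=Lm$, (2.3) gives $\lambda_-(\sigma)=pt/L$. So by (3.1), $K(\sigma)=L^2/(pt)$. By Lemma 3.2 and (2.3), $K(1)=R(1)=\lambda_+(1)^2/p$. Hence

$$\frac{K(1)}{K(\sigma)}=t\,\frac{\lambda_+(1)^2}{L^2}<t(2-t)^2\le\frac12\Big(\frac43\Big)^3=\frac{32}{27}.$$

The last inequality is the arithmetic–geometric mean inequality for $2t$, $2-t$ and $2-t$, whose sum is $4$. ∎

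We can now prove Schnabel's theorem.

**Theorem 3.4** (Schnabel (1976)) *Let $H$ be s.p.d. of order $n>2$, and let $s,y\in\mathbb R^n$ satisfy $\langle s,y\rangle>0$. Then*

$$K(\mathrm{OCX})<\tfrac{32}{27}\,K(\mathrm{OC}).$$

*If $b\le a$ and $b\le c$, the OC update belongs to the convex class and equals OCX. Otherwise, OCX is the DFP if $a>c$ and the BFGS if $a<c$, and, for $s$ and $Hy$ linearly independent, the OC update lies outside the convex class.*

**Proof** Suppose first that $s$ and $Hy$ are dependent. Then $s=(b/a)Hy$, and all members of (1.1) equal the matrix $H+(b/a-1)Hyy^TH/a$, which is p.d. because $b>0$. So OC, OCX, DFP and BFGS coincide, and the assertions hold.

Now let $s$ and $Hy$ be independent. An OC update exists by Lemma 2.2 ii), and what follows applies to any minimizer of $K$.

In Case 1, Lemma 3.1 shows that OC and OCX coincide.

In Case 2 we have $a>c$. By Lemma 3.2, OCX is the DFP and OC is outside the convex class. Lemma 3.3, with $\sigma$ the parameter of OC, gives the bound.

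In Case 3 we have $a<c$, and the pair $(p',r')=(1/r,1/p)$ belongs to Case 2. Lemma 2.3 transfers the conclusions of Lemmas 3.2 and 3.3 from this pair to $(p,r)$. The endpoint $\sigma'=1$ becomes $\sigma=r/p$, which is the BFGS. ∎

The independence condition in the last clause is necessary, since without it the family consists of a single matrix. Schnabel also makes this assumption in the lemmas leading to his theorem.

## 4. Summary and remarks

The bound balances two effects. Consider Case 2 with $\sigma<1$ and $\lambda_+(\sigma)\ge1$, so that $t=\sigma$ and the condition number is $\lambda_+^2/\det B$. Moving from $\sigma$ to the DFP divides the determinant by $\sigma$ and multiplies $\lambda_+$ by less than $2-\sigma$. The condition number therefore grows by a factor less than $\sigma(2-\sigma)^2$. The substitution $t=\sigma/m$ covers $\lambda_+(\sigma)<1$ in the same calculation.

Schnabel's analysis shows that $32/27$ cannot be lowered. The present proof leads directly to an extremal family, since $t(2-t)^2$ is largest at $t=2/3$. Take

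$$H=I,\qquad y=(1,0,\dots,0)^T,\qquad s=\big(p,\sqrt{p(\tfrac13-p)},0,\dots,0\big)^T,\qquad 0<p<\tfrac13 .$$

Then $b/a=p$ and $r=1/3$. As $p\to0$, (3.1) and (2.3) give $\lambda_+(\sigma)\to\frac13+\sigma$. Hence $pK(1)\to16/9$ and $pK(2/3)\to3/2$, so

$$\frac{K(\mathrm{OCX})}{K(\mathrm{OC})}\ge\frac{K(1)}{K(2/3)}\longrightarrow\frac{32}{27}.$$

Schnabel's report also gives the constant $9/8$ in the subcase $b\le2ac/(a+c)$, and it discusses conditioning near a solution. These results are separate from the theorem proved here, and we have not treated them.
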